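# Depth-Independent Condition Numbers for Reordered MILU on Sufficiently Refined Porous Quadtrees and Octrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a change of order makes the Modified Incomplete LU (MILU) preconditioner optimal on adaptive grids. The matrices come from finite volume discretizations on balanced quadtrees or octrees in a square or cube, with a coefficient between two positive constants. A family of trees is called *porous* if every node has a leaf within a fixed number of generations. Trees refined toward a Lipschitz interface have this property. We prove that, after a sufficiently large but fixed number of uniform refinements, every tree in a porous family has an order for which MILU, without fill-in or perturbation, has a condition number bounded independently of the depth and the number of cells. For Dirichlet problems, porosity is also necessary, even if MILU is replaced by an arbitrary factor with the sparsity pattern of the matrix. The general constants are large. For a constant coefficient on quadtrees refined toward one side, no extra refinement is needed and the bound is $136$.

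**Key words.** Preconditioner, MILU, Ordering, Quadtree, Octree, Porous Set

**MSC codes.** 65F08, 65F35, 05C50, 65N22

## 1. Introduction

The cost of the preconditioned conjugate gradient method depends on the work per iteration and on the condition number of the preconditioned matrix. A preconditioner is called optimal when the first is proportional to the number of unknowns and the second is bounded. For elliptic equations, optimality is usually obtained from a hierarchy of coarse problems [4]. Approximate Cholesky factors of linear size also achieve it [14], but they use entries outside the pattern of the matrix.

MILU stores only one diagonal in addition to the matrix. On a uniform grid of size $h$, modified factorizations lower the condition number from $\mathcal O(h^{-2})$ to $\mathcal O(h^{-1})$ [8], and this remains true on irregular Dirichlet domains [11, 19]. Graph-theoretic analyses appear in [2, 3]. The order of the unknowns strongly affects convergence [5], and recursive red-black orders improve the exponent when some fill-in is accepted [17]. Optimization within a fixed sparsity pattern was studied in [7], and diagonal scaling on locally refined meshes in [1, 13].

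The closest work is that of Hwang, Park, Lee, Hahn, and Kang [10]. They define MILU on an ordered graph and bound its condition number by a *Localized Estimator of Condition Number* (LECN). For repeated uniform refinement of a given quadtree or octree, they obtain $\mathcal O(\bar h^{-1})$, where $\bar h$ is the smallest cell length. They leave open the best order and the tightness of the estimator.

In this paper, we fix the number of uniform refinements and let the adaptive tree become arbitrarily deep. This is the natural limit for interface computations, where small cells are used only near a curve or surface [18]. The relevant quantity is the *patch depth* $w$, the largest number of generations from a node to its nearest descendant leaf. For balanced trees in a cube of dimension $d\ge2$ and coefficients of bounded contrast, we prove three results.

First, if $w$ is bounded, then a sufficiently large fixed number of uniform refinements and a suitable order make MILU optimal (Theorem 4.2). Second, for Dirichlet problems, every factor with the pattern of the matrix has condition number at least $cw/\log(2+w)$ (Theorem 4.3). Together these characterize, up to a fixed number of refinements, the families on which MILU can be optimal. Third, for Dirichlet problems on such refined interface grids, the largest LECN is at least $c\bar h^{-1/2}$ in every order, so the estimator cannot detect this optimality (Corollary 4.5).

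We know of no earlier proof that a zero-fill incomplete factorization is optimal on such grids. The idea is that the coarse parts of a porous tree leave room for averaging and interpolation at every scale. The order arranges for the triangular solves to perform these operations. The proof uses radial projection onto a cubical skeleton as in Federer and Fleming [6], averaging over disjoint paths as in electrical network theory [16], and the interval method for simulating one biased coin with others [9].

Section 2 reduces the problem to an inequality for a directed random walk. Section 3 treats an explicit example. Section 4 gives the general results and the construction, and Appendix A contains the remaining proofs.

## 2. Residual Estimate of the Condition Number

### 2.1. Problem Setting

Consider a finite connected graph with weights $c_{K,K'}=c_{K',K}>0$ on its edges and numbers $b_K\ge0$, not all zero, on its vertices. Define the symmetric positive definite matrix $A$ by

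$$
\langle Av,v\rangle=\mathcal D(v)+\sum_K b_Kv_K^2,\qquad 
\mathcal D(v)=\sum_{\{K,K'\}}c_{K,K'}(v_K-v_{K'})^2. \tag{2.1}
$$

We write $\kappa(M^{-1}A)$ for the ratio of the extreme eigenvalues of $M^{-1}A$.

### 2.2. MILU on Graphs

Given an order $\prec$, let $p(K)$ and $s(K)$ be the sets of earlier and later neighbors of $K$. The elements of $s(K)$ are its *successors*. Put $t_K=\sum_{K'\in s(K)}c_{K,K'}$, and let $L$ be the strictly lower triangular part of $A$.

**Definition 2.1 (MILU [10]).** The MILU preconditioner is $M=(L+E)E^{-1}(L+E)^\top$, where $E=\operatorname{diag}(e_K)$ makes the row sums of $M-A$ vanish. Equivalently,

$$
e_K-t_K=b_K+\sum_{K'\in p(K)}c_{K,K'}\Bigl(1-\frac{t_{K'}}{e_{K'}}\Bigr). \tag{2.2}
$$

Induction gives $e_K\ge t_K$. Suppose that every vertex except the last has a successor. Then $e_K-t_K>0$ wherever $b_K>0$, and this inequality passes to successors, so all pivots are positive. Orders that produce a zero pivot are excluded throughout.

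The LECN is $\tau_K=e_K/(e_K-t_K)$, and the estimate of [10] is $\kappa(M^{-1}A)\le\max_K\tau_K$.

### 2.3. Residual Analysis for MILU

The order defines a random walk that moves from $K$ to $K'\in s(K)$ with probability $c_{K,K'}/t_K$. Define the *residual* of $v$ and its energy by

$$
r_K=v_K-\sum_{K'\in s(K)}\frac{c_{K,K'}}{t_K}v_{K'},\qquad \mathcal F(v)=\sum_Kt_Kr_K^2,
$$

with $r_K=0$ if $K$ has no successor. The walk visits each vertex at most once. If it starts at $K$ and is stopped on reaching a prescribed set, at the vertex $K^*$, then

$$
v_K=\mathbb E\,v_{K^*}+\sum_{K'}\mathbb P(K'\text{ is visited before stopping})\,r_{K'}. \tag{2.3}
$$

**Proposition 2.2.** *Suppose that every vertex except the last has a successor and that $\mathcal D(v)\le C\mathcal F(v)$ for all $v$, with $C\ge1$. Then $\kappa(M^{-1}A)\le C$ for every nonzero $b\ge0$.*

*Proof.* As observed in [10], the zero row sums give

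$$
\langle(A-M)v,v\rangle=\sum_K\frac{Y_K}{e_K},\qquad 
Y_K=\sum_{\{K_1,K_2\}\subset s(K)}c_{K,K_1}c_{K,K_2}(v_{K_1}-v_{K_2})^2.
$$

Thus $M\le A$. For $t_K>0$, expansion of the squares gives

$$
\sum_{K'\in s(K)}c_{K,K'}(v_K-v_{K'})^2=t_Kr_K^2+Y_K/t_K. \tag{2.4}
$$

Since $e_K\ge t_K$, we obtain $\langle Mv,v\rangle\ge\mathcal F(v)+\sum b_Kv_K^2\ge C^{-1}\langle Av,v\rangle$. ∎

## 3. Poisson Equation on a Boundary-Refined Quadtree

Starting from the unit square, repeatedly divide the cells touching the bottom side until they have length $2^{-J}$, where $J\ge1$. Counting from the top, row $k\le J$ has $2^k$ cells, and row $J+1$ has $2^J$ cells. For the Laplacian, the scheme in [10] has weight $1$ between equal neighbors and $2/3$ between unequal neighbors.

**Proposition 3.1.** *Order the rows from bottom to top and each row from left to right. Then $\kappa(M^{-1}A)\le136$ for every $J$ and every nonzero $b\ge0$.*

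*Proof.* In row $k\ge2$, let $g_k(i)$ be the value in cell $i$ minus the value above it. Let $\delta_k(i)$ be the value in cell $i$ minus the value to its right, with $\delta_k=g_k$ in the last cell. Then $r_k=q\delta_k+(1-q)g_k$, where $q=3/5$ for $k\le J$ and $q=1/2$ for $k=J+1$. Set $\delta_1=r_1$.

Let $(\mathsf Sf)(i)=f(i+1)$, with zero extension. We have $\delta_k=(I-\mathsf S)g_k+\Delta_k$, where $\Delta_k$ lists the horizontal differences in the row above. Hence $\|\Delta_k\|\le\|\delta_{k-1}\|$ and

$$
\delta_k-r_k=G(\Delta_k-\mathsf Sr_k),\qquad G=(1-q)(I-q\mathsf S)^{-1}.
$$

The Fourier symbols give $\|G\|\le1$ and $\|I-G\mathsf S\|\le2/(1+q)$. For $k\le J$, the vector $\Delta_k$ is supported on even indices. Writing $G=(1-q)(I+q\mathsf S)(I-q^2\mathsf S^2)^{-1}$, we find

$$
\|G\Delta_k\|\le\frac{\sqrt{1+q^2}}{1+q}\|\Delta_k\|\le\tfrac34\|\Delta_k\|.
$$

Therefore $\|\delta_k\|\le\frac34\|\delta_{k-1}\|+\frac54\|r_k\|$ for $2\le k\le J$. Summation gives $\sum_{k\le J}\|\delta_k\|^2\le25\|r\|^2$, and then $\sum_{k\ge2}\|\delta_k-r_k\|^2\le36\|r\|^2$. By (2.4),

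$$
\mathcal D-\mathcal F\le\tfrac52\sum_{k\ge2}\|\delta_k-r_k\|^2\le90\|r\|^2\le135\,\mathcal F.
$$

Proposition 2.2 completes the proof. ∎

In this example the walk never moves to a smaller cell. On a general tree it must cross the refined region, possibly at every scale.

## 4. Variable Coefficient Poisson Equation on Adaptive Grids

### 4.1. Quadtree/Octree

Let $\Omega=[0,1]^d$ with $d\ge2$. A *tree* $O$ is a finite partition of $\Omega$ into closed dyadic cubes, called cells. The side length of $K$ is $\ell_K$. Two cells are neighbors if they share part of a facet of positive area. The tree is *balanced* if neighboring lengths differ by a factor of at most two. We obtain $O_n$ from $O=O_0$ by dividing every cell into $2^{dn}$ equal cells. Spatial distances are taken in the maximum norm.

**Definition 4.1 (Patch Depth).** The number $w(O)$ is the least integer $w\ge0$ such that every dyadic cube $Q\subset\Omega$ has a dyadic subcube of side $2^{-w}\ell_Q$ contained in a cell of $O$. A family of trees is *porous* if $w$ is bounded on it.

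For a uniform grid of size $h$, we have $w=\log_2(1/h)$. The trees of Section 3 have $w=1$.

### 4.2. Finite Volume Matrices

We call the weights on a balanced tree *$\Lambda$-admissible* if

$$
\Lambda^{-1}\ell_K^{d-2}\le c_{K,K'}\le\Lambda\ell_K^{d-2}\qquad\text{for all neighbors }K,K'.
$$

The finite volume matrices in [10] for $-\nabla\cdot(\sigma\nabla u)=f$ satisfy this condition whenever $\sigma$ lies between two positive constants. No continuity of $\sigma$ is needed. The vector $b$ represents Dirichlet, Robin, or reaction terms. We call $b$ *boundary supported* if it vanishes on all cells that do not touch $\partial\Omega$, as it does for the Dirichlet problem.

### 4.3. Optimality of MILU on Adaptive Grids

**Theorem 4.2.** *Let $d\ge2$ and $w\ge1$ be integers, and let $\Lambda\ge1$. There is $n_0=n_0(d,w,\Lambda)$ with the following property. For every $n\ge n_0$, every balanced tree $O_0$ with $w(O_0)\le w$, and all $\Lambda$-admissible weights on $O_n$, there is an order of $O_n$ such that*

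$$
\kappa(M^{-1}A)\le C(d,w,\Lambda,n)
$$

*for every nonzero $b\ge0$.*

**Theorem 4.3.** *Let $O$ be a balanced tree in dimension $d\ge2$, with $\Lambda$-admissible weights and boundary supported $b$. Let $B$ be an invertible real matrix with $B_{K,K'}=0$ unless $K$ and $K'$ are equal or neighbors. Then*

$$
\kappa\bigl((B^\top B)^{-1}A\bigr)\ge c(d,\Lambda)\,\frac{w(O)}{\log(2+w(O))},\qquad c(d,\Lambda)>0.
$$

Theorem 4.3 is proved in Appendix A.5. It applies to MILU in every order, with $B=E^{-1/2}(L+E)^\top$. Since $w(O_n)\ge w(O)$, the two theorems give the following characterization.

**Corollary 4.4.** *Let $\mathcal T$ be a family of balanced trees in a fixed dimension $d\ge2$. Equip their uniform refinements with $\Lambda$-admissible weights and boundary supported $b$. There is an $n$ for which the best MILU condition number on $O_n$ is bounded over $O\in\mathcal T$ if and only if $\mathcal T$ is porous.*

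For a compact set $\Gamma\subset\Omega$, let $O(\Gamma,h)$ be obtained by dividing each dyadic cube $Q$ with $\ell_Q>h$ and $\operatorname{dist}(Q,\Gamma)\le\ell_Q$. The set $\Gamma$ is *porous* if every cube contains a subcube of a fixed relative size that misses $\Gamma$. This is equivalent to having Assouad dimension less than $d$ [15], and it holds for compact Lipschitz hypersurfaces.

**Corollary 4.5.** *Fix a porous set $\Gamma$, a number $\Lambda$, and a sufficiently large $n$. For $\Lambda$-admissible weights on $O(\Gamma,h)_n$, a suitable order gives $\kappa(M^{-1}A)=\mathcal O(1)$ as $h\to0$.*

*Suppose also that $\Gamma$ is a Lipschitz hypersurface meeting $(1/4,3/4)^d$ and that $b$ is boundary supported. Then the Jacobi condition number is at least $c\bar h^{-1}$, and $\max_K\tau_K\ge c\bar h^{-1/2}$ in every order, with $c>0$ independent of $h$.*

The proof is in Appendix A.6. The rest of this section proves Theorem 4.2. We first construct a directed network whose residuals control its differences, and then reproduce its walk by ordering the cells.

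### 4.4. Construction of the Network

Let $R$ be a large power of two, to be chosen in terms of $d$ and $w$, and put $H_j=R^{-j}$. Constants $C$ depend only on $d,w$. Constants $C_R,c_R$ may also depend on $R$, and constants $C_n$ may depend on $d,w,R,\Lambda,n$.

A *$j$-cube* is a dyadic cube of side $H_j$ in $\Omega$. A dyadic cube is *split* if it is not contained in a cell of $O_0$. Let $S_j$ be the union of the split $j$-cubes, and define

$$
\Omega_0=\Omega,\qquad \Omega_j=\{x\in\Omega:\operatorname{dist}(x,S_j)\le2H_j\}\quad(j\ge1),\qquad Z_j=\overline{\Omega_j\setminus\Omega_{j+1}}.
$$

The sets $\Omega_j$ decrease, and $\Omega_J=\emptyset$ for some $J$. The $j$-cubes in $\Omega_j$ are called *active*. A vertex of an active $j$-cube is *exposed* if it also belongs to an inactive $j$-cube.

**Lemma 4.6.** *For large $R$, every active $j$-cube $Q$ satisfies (a)–(c), and (d) holds for every $j$.*

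*(a) If $Q$ has an exposed vertex, then $\operatorname{dist}(Q,\Omega_{j+1})\ge H_j/2$.*

*(b) $Q$ contains a cube $Q^\circ$, called its hub, of side $2^{-w-1}H_j$ and at distance at least $2^{-w-2}H_j$ from $\partial Q$. The hub is a union of $(j+1)$-cubes, lies in one cell of $O_0$, and misses $\Omega_{j+1}$.*

*(c) $Q\cap\Omega_{j+1}$ contains at most $\varepsilon R^d$ points of $H_{j+1}\mathbb Z^d$, where $\varepsilon=\varepsilon(d,w,R)\to0$ as $R\to\infty$.*

*(d) Cells of $O_0$ meeting $Z_j$ have length between $H_{j+1}$ and $2^{d+2}H_j$.*

A *network* is a finite acyclic directed graph with exactly one node without successors, the *root*. Every other node has one or two successors, with probabilities summing to one. Residuals are defined as in Section 2.3, and (2.3) still holds. We construct networks $\mathcal N_j$ in $\Omega$ with the following property.

> $(I_j)$ The nodes in $\Omega_j$ are the vertices of the active $j$-cubes, each with at most one successor. Every arc meeting $\Omega_j$ is an edge of the lattice $H_j\mathbb Z^d$.

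Let $\mathcal N_0$ be a spanning tree of the edge graph of $\Omega$, directed toward a vertex. To construct $\mathcal N_{j+1}$, measure lengths in units of $H_{j+1}$, so that active $j$-cubes have side $R$. Let $X$ be $\Omega_j$ with the interiors of the hubs removed.

Delete the arcs contained in $\Omega_j$ and the unexposed vertices, and keep the rest of $\mathcal N_j$. Make every integer point of $X$ a node. Those at exposed vertices are identified with the old nodes. All others are new, even if a deleted node had the same position. Arcs are added in four steps.

**Step 1: lanes.** For each active $Q$, project $Q\cap X$ radially onto $\partial Q$ from the center of the homothety that maps $Q$ onto $Q^\circ$. These projections form a continuous map $\pi$ on $X$. By Lemma 4.6(b), it is $C$-Lipschitz on each unit cube.

Fix a large power of two $k=k(d,w)$, and require $R\ge4k$. Let $y\in k\mathbb Z^d$ lie on the boundary of an active cube. The fiber $\pi^{-1}(y)$ consists of one segment from $y$ to the hub of each active $Q\ni y$. The *lane* $W_y$ is the connected graph formed by the vertices and edges of the unit cubes of $X$ meeting this fiber. Since $\pi(W_y)$ lies within distance $C$ of $y$, with $C$ independent of $k$, the lanes are disjoint for large $k$.

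For each active $Q\ni y$, choose a *terminal* $z(Q,y)$ among the vertices of $W_y$ on $\partial Q^\circ$. One vertex of $W_y$, specified below, is its *outlet*. Direct a spanning tree of $W_y$ toward the outlet. Direct every integer point of $X$ outside the lanes to a neighbor that is closer to the lanes in the lattice graph of $X$.

This distance is at most $C$. Indeed, a point can be moved to a fiber of a lane by a segment of length at most $k$ on a cube homothetic to $Q$ about the same center.

**Step 2: copies.** For each vertex $x$ of $Q$, place a node $x_Q$ inside $Q^\circ$, called a *copy* of $x$. We assign a *home* to $x$ as follows.

- If the old arc $x\to x'$ was deleted, choose an active $Q$ containing it. Add the arc $x_Q\to x'_Q$ and let $x_Q$ be the home.
- If the old arc was kept, then $x$ is exposed and is its own home.
- If $j=0$ and $x$ is the root, its copy is its home and becomes the root.

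**Step 3: connections to the home.** Suppose that $x$ is exposed. The outlet of $W_x$ is $z(Q,x)$ if the home is $x_Q$, and is $x$ otherwise. Every copy $x_{Q'}$ other than the home receives the successor $z(Q',x)$.

Suppose that $x$ is not exposed. The $j$-cubes containing $x$ are all active and are connected through facets. Choose a spanning tree of these cubes, directed toward the cube containing the home. For each arc $Q\to Q'$ of this tree, take the

$$
m=(R/4k)^{d-1}
$$

lanes $W_y$ with $|y-x|\le R/4$ and $y$ in the relative interior of the common facet. Give them the outlets $z(Q',y)$. Use a chain of nodes with two successors to lead from $x_Q$ to each of the terminals $z(Q,y)$ with probability $1/m$. No lane is used twice in this step.

**Step 4: interpolation.** Give each remaining lane any one of its terminals as outlet. Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[3/4,\infty)$, and be affine in between. Put

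$$
\varphi_x(y)=\prod_{i=1}^d\chi(|y_i-x_i|/R).
$$

On $Q$, these functions sum to one over the vertices $x$ of $Q$. Connect each outlet $z(Q,y)$ to the copies in $Q^\circ$ by an acyclic graph, so that the first copy reached is $x_Q$ with probability $\varphi_x(y)$. Arcs of probability zero are omitted. In particular, the lanes used for $x$ in Step 3 lead only to $x$ or its copies.

We call the copies and the nodes with two successors *gates*. The *wire* of a gate in $\mathcal N_J$ consists of all arcs from which that gate is the first one reached.

**Lemma 4.7.** *For large $R$, each $\mathcal N_j$ is a network satisfying $(I_j)$. Step 4 and the drawings inside the hubs can be chosen so that:*

*(a) Each hub contains at most $C_R$ nodes. Its gates are disjoint dyadic boxes in its interior, of side at least $c_RH_j$.*

*(b) The wires are disjoint compact connected sets outside the open boxes. A wire enters its box perpendicularly at the center of the left facet. Outgoing arcs leave perpendicularly at the center of the right facet and, if there are two, of the top facet. There are no other contacts with boxes.*

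*(c) The wire of a gate in a level-$j$ hub has diameter at most $C_RH_j$ and lies in $\bigcup_{|i-j|\le1}Z_i$. A point of a wire in $Z_j$ has distance at least $c_RH_j$ from every other wire.*

Here left, right, and top refer to the first two coordinates.

### 4.5. Residual Analysis on the Network

Let $V$ be a function on the nodes of $\mathcal N_J$. Extend it to each deleted node by the value at its home, and let $r_j$ be its residual in $\mathcal N_j$. For an active $j$-cube $Q$, let $\mathcal V_Q$ be the set of nodes of $\mathcal N_{j+1}$ in $Q$. Let $\omega_Q$ be the oscillation of $V$ over the vertices of $Q$, regarded as nodes of $\mathcal N_j$. Define

$$
f_Q^2=\sum_{a\in\mathcal V_Q\setminus\Omega_{j+1}}r_{j+1}(a)^2,\qquad 
g_Q^2=\sum_{a\in\mathcal V_Q\cap\Omega_{j+1}}r_{j+1}(a)^2.
$$

Nodes outside $\Omega_{j+1}$ keep their arcs in all later steps. Thus $f_Q$ involves only residuals of the final network. With sums over active $j$-cubes $Q$ and their vertices $x$, put

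$$
\begin{aligned}
F_j&=H_j^{d-2}\sum_Qf_Q^2, & T_j&=H_j^{d-2}\sum_xr_j(x)^2,\\
G_j&=H_j^{d-2}\sum_Q\omega_Q^2, & \mathcal E_j&=H_j^{d-2}\sum_Q\operatorname{osc}(V;\mathcal V_Q)^2.
\end{aligned}
$$

The next lemma is where porosity yields a contraction. Residuals contract from fine to coarse levels, and differences contract from coarse to fine levels.

**Lemma 4.8.** *For large $R$ and $0\le j<J$,*

$$
T_j\le C\varepsilon T_{j+1}+C_RF_j, \tag{4.1}
$$

$$
G_{j+1}\le C\varepsilon G_j+C_R(F_j+T_{j+1}), \tag{4.2}
$$

$$
\mathcal E_j\le C_R(G_j+F_j+T_{j+1}). \tag{4.3}
$$

The probabilities of the MILU walk are dictated by the matrix. The last lemma shows that an order can still approximate any prescribed probability.

**Lemma 4.9.** *Let $q\in[0,1]$ and $\gamma>0$. Consider a box of equal cells with $\Lambda$-admissible weights. Suppose that the number of cells per side is even and sufficiently large in terms of $\gamma$ and $\Lambda$. There is an ordered subset of its cells with the following properties.*

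*It touches the boundary only in three cells, at the centers of the left, top, and right facets. The walk on the induced subgraph always ends in the top or right cell. From the left cell, it ends in the top cell with probability within $\gamma$ of $q$.*

Lemmas 4.6–4.9 are proved in Appendices A.1–A.4.

*Proof of Theorem 4.2.* Fix $R$ so large that the lemmas hold and $C\varepsilon\le1/2$. Since $T_J=0$, summing (4.1) gives $\sum T_j\le C_R\sum F_j$. Since $\mathcal N_0$ is a spanning tree, $G_0\le CT_0$. Summing (4.2) and (4.3) now gives

$$
\mathcal E:=\sum_j\mathcal E_j\le C_R\sum_jF_j \tag{4.4}
$$

for every $V$. This constant is independent of $J$ and $n$.

*Definition of the order.* Let $\gamma>0$, to be fixed below. By Lemmas 4.6(d) and 4.7(a), for large $n$ each box consists of equal cells of $O_n$ and Lemma 4.9 applies to it. In a gate with two successors, select the cells given by that lemma. In a gate with one successor, select a straight path between the centers of the left and right facets. In the root, select only a cell at the center of the left facet. In each case, call the left cell the *inlet* $K_a$ of the gate $a$.

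For each wire, select all cells outside the boxes that meet it. They form a connected subgraph with at most $C_n$ cells. By Lemmas 4.6(d) and 4.7(c), for large $n$ the subgraphs of different wires are disjoint and nonadjacent. They are adjacent to selected cells in boxes only at the prescribed entrances and exits.

Every cell is within graph distance $C_n$ of a selected cell. To see this, take a cell in $Z_j$. For large $n$, it lies in an inactive $(j+1)$-cube. That cube either lies in a hub or has vertices that are nodes of $\mathcal N_J$. Both the cube and the hub contain at most $C_n$ cells.

Place the unselected cells first, by decreasing graph distance from the selected cells. Break ties using a proper coloring with a bounded number of colors, which exists because the degrees are bounded. Then take the gates in an order compatible with the arcs. For each gate, list the cells of its wire by decreasing distance, within the wire, from the inlet. Follow them by the selected cells in its box, in their own order.

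Every cell except the last has a successor, and successors of selected cells are selected. A walk in a wire reaches the corresponding inlet. Every walk reaches an inlet within $C_n$ steps. Observed at inlets, it follows the walk on the gates of $\mathcal N_J$, with probabilities changed by at most $\gamma$.

*Transfer of residuals.* Let $v$ be a vector on $O_n$. Set $V(a)=v_{K_a}$ at each gate. Give every other node of $\mathcal N_J$ the value of the first gate it reaches, so that its residual vanishes. For a gate $a$ in $Q^\circ$, (2.3) gives

$$
|r_J(a)|\le\sum_K|r_K|+\gamma\operatorname{osc}(V;\mathcal V_Q),
$$

where $K$ runs over the box of $a$ and the wires entered from it. Each sum has at most $C_n$ terms, each cell occurs in at most $C_n$ sums, and $H_j^{d-2}\le C_nt_K$ for every term with $r_K\neq0$. Hence

$$
\sum_jF_j\le C_n\mathcal F(v)+C_R\gamma^2\mathcal E.
$$

Choose $\gamma=\gamma(d,w)$ small enough to absorb the last term in (4.4), and then choose $n_0$. We obtain $\mathcal E\le C_n\mathcal F(v)$.

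*Transfer of differences.* Let $Q(K)$ be the smallest active cube containing $K$. Fix a gate $a_Q$ in each hub and put $\bar v_K=V(a_{Q(K)})$.

For neighbors $K,K'$, the sets $\mathcal V_{Q(K)}$ and $\mathcal V_{Q(K')}$ intersect. If the two cubes have the same level $j$, they share a point of $H_{j+1}\mathbb Z^d$. Otherwise their levels are $j$ and $j+1$, since only consecutive sets $Z_i$ meet. The finer cube then shares an exposed vertex with the inactive $(j+1)$-cube containing the other cell. This vertex is a node of both $\mathcal N_{j+1}$ and $\mathcal N_{j+2}$.

Each cube equals $Q(K)$ for at most $C_n$ cells. It follows that $\mathcal D(\bar v)\le C_n\mathcal E$.

Now stop the walk from $K$ at the first inlet $K^*$. By (2.3), $v_K-\bar v_K$ is the expectation of the sum of the residuals along the walk, plus

$$
\mathbb E(v_{K^*}-\bar v_{K^*})+\mathbb E(\bar v_{K^*}-\bar v_K).
$$

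The first difference is bounded by $\operatorname{osc}(V;\mathcal V_{Q(K^*)})$, and the second by the increments of $\bar v$ along the walk. The walk has at most $C_n$ steps, the degrees are bounded, and neighboring weights are comparable. Therefore

$$
\sum_K\ell_K^{d-2}(v_K-\bar v_K)^2\le C_n\bigl(\mathcal F(v)+\mathcal E+\mathcal D(\bar v)\bigr).
$$

We conclude that $\mathcal D(v)\le2\mathcal D(\bar v)+2\mathcal D(v-\bar v)\le C_n\mathcal F(v)$. Proposition 2.2 finishes the proof. ∎

## 5. Conclusion

For Dirichlet problems with bounded contrast on balanced trees, porosity is the exact condition under which a fixed number of uniform refinements and a change of order make MILU optimal. The condition holds for interface grids and fails for uniform grids.

The general result is asymptotic. Our values of $n_0$ and $C$ are far too large for direct use, and we make no claim about running times at practical sizes. Section 3 shows that the extra refinement is sometimes unnecessary, but we do not know whether it can always be removed. Simple orders with small constants for curved interfaces, and bounds independent of coefficient jumps, also remain open.

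## Appendix A. Technical Proofs

### A.1. Proof of Lemma 4.6

(a) An exposed vertex has distance at least $2H_j$ from $S_j$, so $Q$ has distance at least $H_j$ from $S_j$. Since $S_{j+1}\subset S_j$, the set $\Omega_{j+1}$ lies within $2H_{j+1}$ of $S_j$.

(b) Choose a dyadic subcube of side $2^{-w}H_j$ contained in a cell, and take its concentric half. Its distance from $S_{j+1}$ is at least $2^{-w-2}H_j$, which exceeds $2H_{j+1}$ for large $R$.

(c) A dyadic cube has at most $2^{dw}-1$ split descendants $w$ generations below it. Count the split $(j+1)$-cubes in $Q$ and in the $j$-cubes touching $Q$. Each accounts for at most $6^d$ lattice points, so we may take

$$
\varepsilon=18^d(1-2^{-dw})^{\lfloor(\log_2R)/w\rfloor}.
$$

(d) A cell shorter than $H_{j+1}$ lies in $S_{j+1}$ and misses $Z_j$. For the upper bound we may assume $j\ge1$. Touching cells are joined by at most $d$ neighbor relations. Hence every dyadic cube of side $2^{-d}\ell_K$ meeting a cell $K$ is contained in a cell. If $K$ meets $\Omega_j$ and $2^{-d}\ell_K\ge4H_j$, one such cube contains a split $j$-cube, which is impossible. ∎

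### A.2. Proof of Lemma 4.7

A directed cycle in $\mathcal N_{j+1}$ would pass through a copy or an old node. From a copy of $x$, or from an exposed $x$, every directed path reaches the home of $x$ without repetition. It then passes to the old successor of $x$ or to a copy of it. A cycle would therefore give a cycle in $\mathcal N_j$. Every node other than the root has received a successor. Property $(I_{j+1})$ follows because the hubs and the exposed vertices miss $\Omega_{j+1}$.

*Drawing a hub.* For $d\ge3$, use a binary decision tree for each outlet in Step 4. The resulting finite graph can be drawn in the hub without crossings.

For $d=2$, the terminals occur on $\partial Q^\circ$ in the same cyclic order as their points $y$ on $\partial Q$, provided $k$ is large. Place the four copies at the corners of a small square, and draw the arcs of Step 2 along its sides. Curves from $x_Q$ to $z(Q,x)$ divide the surrounding ring into four sectors.

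Consider the sector of a side $xx'$. The terminals with $\varphi_x(y)=1$ are consecutive and are connected only with $x_Q$, directly or by the chain of Step 3. The same holds at $x'$. Let $y_1,\dots,y_l$ be the remaining points, listed from $x$ to $x'$. Introduce nodes $a_1,\dots,a_l$ and put $a_{l+1}=x'_Q$. Let $a_i$ move to $a_{i+1}$ with probability

$$
\varphi_{x'}(y_i)/\varphi_{x'}(y_{i+1}),\qquad\text{where }\varphi_{x'}(y_{l+1}):=1,
$$

and to $x_Q$ otherwise. Join $z(Q,y_i)$ to $a_i$ if it is an outlet. This is a planar fan with the required probabilities.

At every gate, the incoming arcs are consecutive in the cyclic order, so they can be merged just before the gate. If there are none, add a short entering segment as its wire. Replace the gate by a small dyadic box and bend the arcs to the positions in (b). Either cyclic order of the outgoing arcs is accommodated by choosing which one leaves at the top.

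For fixed $R$, there are finitely many hub graphs with their terminal positions, up to scaling and translation. Fix one polygonal drawing for each. This proves (a) and (b).

*Size and separation of wires.* A lane and the points directed to it form a tree. A tree created in the step from $\mathcal N_i$ to $\mathcal N_{i+1}$ has diameter at most $CH_i$. It can be joined to a tree of the preceding step only at an exposed vertex $x$ of $\Omega_i$. In that case it is the tree of $W_x$ and contains no other exposed vertex. It lies within $CH_{i+1}$ of the cubes containing $x$, so it misses $\Omega_{i+1}$ by Lemma 4.6(a). It is therefore joined to no tree of the following step.

Thus each connected collection of surviving lattice arcs lies in one tree together with trees of the following step attached to it. A wire consists of at most $C_R$ such collections, ending in the hub of its gate, and of arcs inside hubs. This gives the first assertion of (c).

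Near a point of $Z_j$, the drawing consists of lattice edges and hub drawings from at most three consecutive steps. Only finitely many configurations occur there, up to scaling and translation. Disjoint pieces are therefore at distance at least $c_RH_j$. ∎

### A.3. Proof of Lemma 4.8

We use the units of the construction and apply (2.3) in $\mathcal N_{j+1}$.

Consider a connection from $x_Q$ to $x_{Q'}$ through $m$ lanes. Each lattice node is visited with probability at most $1/m$, and each cube has at most $\varepsilon R^d$ nodes in $\Omega_{j+1}$. By the Cauchy–Schwarz inequality,

$$
|V(x_Q)-V(x_{Q'})|\le C_R(f_Q+f_{Q'})+m^{-1}(\varepsilon R^d)^{1/2}(g_Q+g_{Q'}).
$$

If $x$ is exposed, the walks from $x$ and its copies to its home stay in cubes containing $x$. They miss $\Omega_{j+1}$, so only the terms $f_Q$ occur. In both cases, since $m^{-2}R^d\le CR^{2-d}$,

$$
|V(x_Q)-V(x)|^2\le\sum_{Q'\ni x}\bigl(C_Rf_{Q'}^2+C\varepsilon R^{2-d}g_{Q'}^2\bigr). \tag{A.1}
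$$

If the arc $x\to x'$ was replaced in $Q$, then

$$
r_j(x)=[V(x)-V(x_Q)]+r_{j+1}(x_Q)+[V(x'_Q)-V(x')].
$$

If it was kept, $r_j(x)=r_{j+1}(x)$ is a term of some $f_Q$. Square and sum these relations, using (A.1) and

$$
H_j^{d-2}R^{2-d}\sum_Qg_Q^2\le2^dT_{j+1}.
$$

This proves (4.1).

Next let $u=\sum_xV(x)\varphi_x$ on $\Omega_j$. This function is continuous, with Lipschitz constant at most $C\omega_Q/R$ on $Q$. Write $Q'\sim Q$ for active cubes at distance at most $2R$.

Let $z$ be an integer point of $X\cap Q$ that is directed to the lane $W_y$. Follow its walk to the outlet and, if the outlet is a terminal, on to the first copy. Step 4 and (A.1) give

$$
|V(z)-u(y)|\le C_R\sum_{Q'\sim Q}(f_{Q'}+g_{Q'}).
$$

A path of length at most $C$ in $X$ joins $z$ to $\pi^{-1}(y)$. Its image under $\pi$ joins $\pi(z)$ to $y$ and has length at most $C$. Consequently,

$$
|V(z)-u(\pi(z))|\le\sum_{Q'\sim Q}\Bigl(\frac CR\omega_{Q'}+C_R(f_{Q'}+g_{Q'})\Bigr). \tag{A.2}
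$$

Since $u\circ\pi$ varies by at most $C\omega_Q/R$ on a unit cube, the right side of (A.2), with larger constants, bounds the oscillation of $V$ on each active $(j+1)$-cube in $Q$. There are at most $\varepsilon R^d$ such cubes, and

$$
H_{j+1}^{d-2}\cdot\varepsilon R^d\cdot R^{-2}=\varepsilon H_j^{d-2}.
$$

This proves (4.2).

Finally, (A.1) and (A.2) bound the oscillation over the copies and lattice nodes in $Q$. From any other node in the hub, the walk reaches a copy or terminal without leaving the hub. Another application of (2.3) gives (4.3). ∎

### A.4. Proof of Lemma 4.9

Work in a two-dimensional layer of cells next to the center of the box. Use integer coordinates with the origin at a central cell. Join the left cell to $z_0=(0,0)$ along the horizontal axis.

Fix an integer $l$. Direct the segment $[0,2l]\times\{2l+2\}$ to the left, and continue along the vertical axis to the top cell. Direct $\{2l+2\}\times[0,2l]$ downward, and continue along the horizontal axis to the right cell.

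We construct a staircase $z_0,\dots,z_l$. For $i<l$, the cell $z_i$ has its upper and right neighbors as successors. Their probabilities are fixed by the weights, and each is at most $\vartheta=\Lambda^2/(1+\Lambda^2)$. We have two choices:

1. Continue the upper branch straight to the top segment, and the right branch to $z_{i+1}=z_i+(2,0)$.
2. Continue the right branch straight to the right segment, and the upper branch to $z_{i+1}=z_i+(0,2)$.

Join $z_l$ vertically to the top segment. Since the staircase is monotone, the branches do not cross. All paths follow lines of $2\mathbb Z^2$, so they form an induced subgraph. Their directions are acyclic and define an order.

It remains to make the choices. Let $\alpha$ be the probability already sent to the top and $1-\beta$ the probability already sent to the right. Initially $[\alpha,\beta]=[0,1]$. At $z_i$, divide this interval in proportion to the probabilities of the upper and right branches. The first choice retains the second part, and the second choice retains the first part. Retain a part containing $q$. After $l$ steps, both $q$ and the probability of ending at the top lie in an interval of length at most $\vartheta^l$. Choose $l$ with $\vartheta^l\le\gamma$. ∎

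### A.5. Proof of Theorem 4.3

Here $\lesssim$ hides constants depending on $d$ and $\Lambda$. We correct an angle function so that it nearly solves the homogeneous equation for $B$, as one does with correctors in homogenization [12]. We then test with its multiples as phases.

Let $\kappa$ be the condition number and $w=w(O)$. We may assume that $w$ is large and $\kappa\le w$. Scale $B$ so that

$$
\|Bv\|^2\le\langle Av,v\rangle\le\kappa\|Bv\|^2. \tag{A.3}
$$

This also holds for complex vectors. Testing with coordinate vectors gives $B_{K,K'}^2\lesssim\ell_K^{d-2}$ away from the boundary. Put $\beta=B\mathbf1$. Then

$$
(Bv)_K=\beta_Kv_K+\sum_{K'\ne K}B_{K,K'}(v_{K'}-v_K).
$$

If $v$ vanishes on the boundary cells and their neighbors, it follows that

$$
\sum_K\beta_K^2v_K^2\lesssim\mathcal D(v). \tag{A.4}
$$

*Choice of a cube.* By minimality of $w$, some dyadic cube $Q$ contains only cells of length at most $2^{-w}\ell_Q$. Applying (A.4) to a Lipschitz cutoff shows that $\sum\beta_K^2\lesssim\ell_Q^{d-2}$ over the concentric half of $Q$.

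Let $k=\lfloor w/2\rfloor$ and $\delta=2^{-k}$. Among the dyadic subcubes of that half with side $\delta\ell_Q$, choose one, $Q'$, with the smallest such sum. Rescale lengths, and $A$ and $B$ accordingly, so that $Q'=[-10,10]^d$. Then

$$
\ell_K\lesssim\delta\quad(K\subset Q'),\qquad\sum_{K\subset Q'}\beta_K^2\lesssim\delta^2. \tag{A.5}
$$

*A corrected angle.* Let $\theta_\pm$ be the angle about $(\pm5,0)$ in the first two coordinates, and put

$$
U_\pm=\{x:1\le|(x_1\mp5,x_2)|\le4,\ |x_i|\le4\text{ for }i\ge3\}.
$$

For a cell $K$ centered in $U_+\cup U_-$ and a neighbor $K'$, let $\xi_\pm(K,K')=\mathcal O(\ell_K)$ be the increment of $\theta_\pm$ between their centers. Define $u_\pm$ by

$$
(Bu_\pm)_K=-\sum_{K'\ne K}B_{K,K'}\xi_\pm(K,K')
$$

on these cells and $(Bu_\pm)_K=0$ elsewhere. The right side has squared norm $\lesssim\sum\ell_K^d\lesssim1$, so $\mathcal D(u_\pm)\lesssim\kappa$.

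Some nontrivial combination of $u_+$ and $u_-$ has volume mean zero on $Q'$. By symmetry we may take it to be $u=u_++\alpha u_-$ with $|\alpha|\le1$. Put

$$
\eta(K,K')=\xi_+(K,K')+\alpha\xi_-(K,K')+u_{K'}-u_K.
$$

For cells centered in $U_+$, we have

$$
\sum_{K'\ne K}B_{K,K'}\eta(K,K')=-\beta_Ku_K. \tag{A.6}
$$

Regard $u$ as piecewise constant. The Poincaré inequality for functions of bounded variation, followed by Cauchy–Schwarz, gives

$$
\int_{Q'}|u|\lesssim\sum\ell_K^{d-1}|u_{K'}-u_K|\lesssim\sqrt\kappa,
$$

where the sum is over neighbors in $Q'$.

Consider the square loops $|(x_1-5,x_2)|=t$, with $2\le t\le3$ and the other coordinates fixed in $[-1,1]$. Almost every loop passes through a cyclic sequence of neighbors, along which $\eta$ sums to $2\pi$. The parameters of the loops crossing a given face have measure $\lesssim\ell_K^{d-1}$. On each loop, $\max|u|$ is at most the mean of $|u|$ plus the variation of $u$. Hence $|u|\le\lambda$ on at least half of the loops, where $\lambda$ is a large constant times $\sqrt\kappa$.

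Choose a Lipschitz function $0\le\zeta\le1$ supported in $U_+$ and equal to one near all these loops. Evaluate it at cell centers and put

$$
\psi_K=\zeta_K\min\{1,(2-|u_K|/\lambda)_+\},\qquad\nu(K,K')=\psi_K^2\ell_K^{d-2}.
$$

Sums with weight $\nu$ run over ordered pairs of neighbors. Since $\psi=1$ on at least half of the loops,

$$
\mathcal D(\psi)\lesssim1,\qquad\sum\nu\eta^2\lesssim\kappa,\qquad\sum\nu\,\ell_K|\eta|\gtrsim1. \tag{A.7}
$$

*Oscillating test vectors.* For an integer $m\ge1$, let $v=\psi\exp(im(\theta_++\alpha\theta_-+u))$. This is well defined because $\theta_-$ has a single-valued branch near $U_+$. Up to a factor of modulus one and an error of squared norm $\lesssim\mathcal D(\psi)$, the entries of $Bv$ are

$$
\psi_K\Bigl(\beta_K+\sum_{K'\ne K}B_{K,K'}(e^{im\eta(K,K')}-1)\Bigr).
$$

If $|m\eta|\le1$ on all edges at $K$, use Taylor's formula and (A.6). Otherwise use $|e^{im\eta}-1|\le2$. Since $|u|\le2\lambda$ on the support of $\psi$, (A.5) gives

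$$
\|Bv\|^2\lesssim1+m^2\kappa\delta^2+\sum\nu\min\{m^4\eta^4,1\}. \tag{A.8}
$$

Also $\psi_K|e^{im\eta}-1|\le|v_{K'}-v_K|+|\psi_{K'}-\psi_K|$. By (A.3),

$$
m^2\sum_{|m\eta|\le1}\nu\eta^2\lesssim1+\kappa\|Bv\|^2. \tag{A.9}
$$

Define $\Phi(m)=\sum\nu\eta^2/(1+m^2\eta^2)$. Direct calculation shows that

$$
\Phi(m)-\Phi(2m)\ge\tfrac3{10}m^{-2}\sum\nu\min\{m^4\eta^4,1\}.
$$

Split the sum for $\Phi(m)$ at $|m\eta|=1$ and use (A.8) and (A.9). We obtain

$$
\Phi(m)\lesssim\kappa m^{-2}+\kappa^2\delta^2+\kappa\bigl(\Phi(m)-\Phi(2m)\bigr). \tag{A.10}
$$

By (A.7), $\Phi(m)\lesssim\kappa$. The last inequality of (A.7) and Cauchy–Schwarz also give

$$
1\lesssim\Phi(m)\sum\nu\ell_K^2(1+m^2\eta^2)\lesssim\Phi(m)(1+m^2\delta^2\kappa).
$$

Take $m=2^i$ with $k/4\le i\le k/2$. Since $\kappa\le w$ and $w$ is large, we have $\Phi(m)\gtrsim1$, and the first two terms on the right of (A.10) can be absorbed. Thus $\Phi(2m)\le(1-c/\kappa)\Phi(m)$ throughout this range. Iteration gives $1\lesssim\kappa e^{-c'w/\kappa}$, and hence $\kappa\gtrsim w/\log w$. ∎

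### A.6. Proof of Corollary 4.5

If a cube of side $\ell$ is divided, every dyadic cube of side $2\ell$ touching it lies within $2\ell$ of $\Gamma$ and is divided too. Hence $O(\Gamma,h)$ is balanced. By porosity, every dyadic cube has a dyadic subcube of fixed relative size whose distance from $\Gamma$ exceeds its side. That subcube lies in a cell. Thus $w(O(\Gamma,h))$ is bounded, and Theorem 4.2 applies.

For the lower bounds, take $n\ge6$. Let $v$ be a Lipschitz cutoff equal to one on $[3/16,13/16]^d$ and supported in $[1/8,7/8]^d$, so that $\langle Av,v\rangle\lesssim1$. A fixed piece of $\Gamma$ in $(1/4,3/4)^d$ meets at least $c\bar h^{1-d}$ cells of length $\bar h$. Each edge at these cells contributes its weight to $t_K$ at one endpoint. Therefore

$$
\sum_KA_{K,K}v_K^2\ge\sum_Kt_Kv_K^2\ge c\bar h^{-1}.
$$

The largest Jacobi-preconditioned eigenvalue is at least one, so the first bound follows.

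For MILU, $M\le A$, so (A.4) holds for $B=E^{-1/2}(L+E)^\top$. Here $\beta_K^2=e_K/\tau_K^2\ge t_K/\tau_K^2$. It follows that $c\bar h^{-1}\lesssim\max_K\tau_K^2$. ∎
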